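\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,array}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\1}{\mathbf 1}

\title{Short Proofs for E-Backtesting Expected Shortfall\\
without Value-at-Risk Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected Shortfall (ES) forecasts can be monitored sequentially even when no
Value-at-Risk (VaR) forecast is reported. Wang and Yu (2026) do this by taking
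the infimum of a betting product over AR-GARCH parameters and a residual VaR.
They show that the infimum is an e-process and that its grid approximations
converge. We give shorter proofs of both results. The statistic lies below a
threshold exactly when some candidate satisfies two strict inequalities. These
survive a perturbation of the data, which gives adaptedness, and a perturbation
of the candidate, which gives grid convergence. A single product bounds the
statistic at a stopping time, and a single inequality makes the convergence
uniform in the bets. No martingale theorem or Lipschitz estimate is needed. The
grid result extends to noncompact parameter sets and to all bets in $[0,1]$.
\end{abstract}

\section{Introduction}

Banks that use internal models under the Basel rules base their market-risk
capital on Expected Shortfall (ES); see \citet{BCBS19}. A supervisor who checks
ES forecasts every day needs a test whose error guarantee does not depend on
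when the checking stops. The e-backtest of \citet{WWZ26} has this property, but
it requires a correct Value-at-Risk (VaR) forecast alongside each ES forecast.

\citet{WY26} dispense with the VaR forecast. They assume that some unknown
AR-GARCH filter turns the losses into residuals with a constant conditional VaR,
and they monitor the smallest capital over all candidate filters and residual
VaR values. Their central result, Proposition~2, says that this statistic is an
e-process. Their Proposition~7 shows that grid approximations converge to it,
and their Proposition~1 is a companion result for iid losses. How little is
needed to prove these statements?

Our answer rests on three observations. First, the statistic falls below a
threshold only for a reason that is stable under small perturbations. Second,
stopping has the same effect on a candidate's capital as betting zero from then
on. Third, a small change in the bets costs every candidate at most the same
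small fraction of its capital, however large its payoffs are.

The ingredients have a long history. Bounding an infimum by its value at the
true parameter is a standard way to obtain e-processes \citep{RRLK20,RGVS23}.
\citet{WY26} trace their use of it to \citet[Appendix~A]{CLZ24}, and we keep
this step. With a reported VaR, validity is usually shown through test
supermartingales, as in \citet[Section~3.3]{OD26}. Setting the bets to zero
after a stopping time is the device behind the textbook proof of optional
stopping \citep[Chapter~10]{W91}. An uncountable infimum need not be measurable
\citep[Remark~7]{KM25}; we rely on the familiar fact that an infimum of
continuous functions is upper semicontinuous. Lowering the residual VaR to make
a candidate strictly feasible is taken from the grid proof of \citet{WY26}. The
third observation is an elementary relative of the theorem of \citet{GKR68} that
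a concave function on a polytope is lower semicontinuous, although we do not
invoke that theorem. Table~\ref{tab:proofs} compares our argument with that of
\citet{WY26}, the only earlier proof known to us.

\begin{table}[!htbp]
\centering
\caption{Tools used in the two proofs for time-series losses.}
\label{tab:proofs}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.19\linewidth}
>{\raggedright\arraybackslash}p{0.44\linewidth}
>{\raggedright\arraybackslash}p{0.30\linewidth}@{}}
\toprule
Step & \citet{WY26} & Present proof\\
\midrule
Adaptedness
& Reparametrization; continuity in the parameters; countable dense subset
& A union of open sets is open\\[3pt]
Error control
& Supermartingale; optional stopping; Ville's inequality
& Tower property; Markov's inequality\\[3pt]
Uniform grid convergence
& Logarithms; two-sided capital bounds; uniform bound on the e-statistics;
common Lipschitz constant; finite net; mean value theorem
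& Inequality \eqref{eq:kappa}; Dini's theorem\\
\midrule
Scope of the grid result
& Compact parameter set; bets in $[0,1-p]$
& Any parameter set; bets in $[0,1]$\\
\bottomrule
\end{tabular}
\end{table}

We prove all three statements in full, without using any result of
\citet{WY26}. The savings are unequal. Their proof of Proposition~2 is already
short, and ours replaces its measurability construction and its martingale
theorems by two brief paragraphs. The larger gain is for Proposition~7, where
the quantitative estimates disappear together with the assumptions that
supported them. For iid losses we follow their calibration argument and change
only the treatment of stopping times and measurability.

Section~\ref{sec:iid} introduces the ES e-statistic and the iid benchmark.
Section~\ref{sec:ts} states the main result, Section~\ref{sec:grid} treats
grids, and Section~\ref{sec:conclusion} closes the paper. The proofs are
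collected in Appendix~\ref{app:proofs}.

\section{The ES e-statistic and iid losses}
\label{sec:iid}

\subsection{The ES e-statistic}

Let $p\in(0,1)$. For a distribution $F$ on $\R$, put
$\VaR_y(F)=\inf\{x:F(x)\ge y\}$ and
$\ES_p(F)=(1-p)^{-1}\int_p^1\VaR_y(F)\,\mathrm dy$, which may be $+\infty$.
With $z_0=\VaR_p(F)$, the quantile transform gives the identity of
\citet{RU02}:
\begin{equation}
\label{eq:ru}
\int(x-z_0)_+\,\mathrm dF(x)
=\int_0^1\{\VaR_y(F)-z_0\}_+\,\mathrm dy
=(1-p)\{\ES_p(F)-z_0\}.
\end{equation}
The e-statistic of \citet{WWZ26} is
\[
e_p^{\mathrm{ES}}(x,r,z)=\frac{(x-z)_+}{(1-p)(r-z)},\qquad z\le r,
\]
where $0/0=1$ and $a/0=\infty$ for $a>0$. For real $r$, \eqref{eq:ru} shows that
\begin{equation}
\label{eq:onestep}
\ES_p(F)\le r
\quad\Longrightarrow\quad
z_0\le r\quad\text{and}\quad
\int e_p^{\mathrm{ES}}(x,r,z_0)\,\mathrm dF(x)\le1.
\end{equation}
In the boundary case $z_0=r$, \eqref{eq:ru} forces $F(r)=1$, so the integrand
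equals one almost surely.

Dates $1,\dots,n_c$ are reserved for calibration, and monitoring takes place at
the $n=T-n_c$ dates $n_c<t\le T$. The information at time $t$ is $\F_t$, and it
includes all losses $L_s$ with $s\le t$. Losses and ES reports $r_t$ are real
valued. The report $r_t$ and the bet $\lambda_t\in[0,1]$ are
$\F_{t-1}$-measurable. This range of bets contains the range $[0,1-p]$ used by
\citet{WY26}. Conditional VaR and ES refer to a regular conditional
distribution. Empty products equal one, and $0\cdot\infty=0$.

An \emph{e-process} is a nonnegative adapted process $(M_t)_{n_c\le t\le T}$
such that $\E[M_\tau]\le1$ for all stopping times $n_c\le\tau\le T$. Let $c>1$,
and take $\tau$ to be the first date with $M_t\ge c$, or $T$ if there is none.
Markov's inequality then gives
\begin{equation}
\label{eq:markov}
\Pp\Bigl(\max_{n_c\le t\le T}M_t\ge c\Bigr)=\Pp(M_\tau\ge c)\le\frac1c.
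\end{equation}

\subsection{The iid benchmark}

In this subsection the losses are iid with distribution $F$, the report is a
constant $r$, and $\F_t=\sigma(L_1,\dots,L_t)$. Choose $\delta\in(0,1)$ and
$\Gamma\ge1$. Let $j_\delta$ be the largest $j\in\{0,\dots,n_c\}$ with
$\Pp\{\operatorname{Bin}(n_c,p)<j\}\le\delta$. Let $z_\delta$ be the
$j_\delta$th smallest calibration loss, or $-\infty$ if $j_\delta=0$. With
$z$ real and $\inf\varnothing=\infty$, define
\begin{align*}
M_t(z;\lambda)&=\prod_{s=n_c+1}^t
\{1-\lambda_s+\lambda_se_p^{\mathrm{ES}}(L_s,r,z)\},\\
M_t^{\mathrm{cal}}(\lambda)&=\frac1{1+\Gamma\delta}
\min\Bigl\{\inf_{z_\delta\le z\le r}M_t(z;\lambda),\,\Gamma\Bigr\}.
\end{align*}

\begin{proposition}[{\citealp[Proposition~1]{WY26}}]
\label{prop:iid}
If $\ES_p(F)\le r$, then $M_t^{\mathrm{cal}}(\lambda)$ is an e-process, and it
therefore satisfies \eqref{eq:markov}.
\end{proposition}

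\noindent See Appendix~\ref{app:proofs} for the proof.

\section{Time-series losses}
\label{sec:ts}

\subsection{Residuals and the null hypothesis}

Suppose that losses are recorded from date $-N_0$, where $N_0\ge0$. For
$\theta=(\phi,\alpha,\beta,v)$, start from $u_{-N_0}=0$ and
$\sigma_{-N_0}^2=v$, and for $t>-N_0$ compute
\[
\mu_t=\phi L_{t-1},\qquad u_t=L_t-\mu_t,\qquad
\sigma_t^2=1-\alpha-\beta+\alpha u_{t-1}^2+\beta\sigma_{t-1}^2.
\]
Thus $\mu_t=\mu_t(\theta)$ and $\sigma_t^2=\sigma_t^2(\theta)$ are polynomials in
$\theta$ and the losses before $t$. Let $\Theta\subseteq\R^4$ be any nonempty
set on which $\sigma_t^2(\theta)>0$ at all monitoring dates. (If this positivity,
or finiteness of the data, holds only almost surely, discard the exceptional
paths.) Fix a margin $\varepsilon>0$, and write
\[
Z_t(\theta)=\frac{L_t-\mu_t(\theta)}{\sigma_t(\theta)},\qquad
\tilde r_t(\theta)=\frac{r_t-\mu_t(\theta)}{\sigma_t(\theta)},\qquad
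\bar z_t(\theta)=\min_{n_c<s\le t}\tilde r_s(\theta)-\varepsilon.
\]
We call $(\theta,z)\in\Theta\times\R$ \emph{feasible} at time $t$ when
$z\le\bar z_t(\theta)$.

The null hypothesis $H_0$ asserts that, for some nonrandom pair
$(\theta_0,z_0)\in\Theta\times\R$, almost surely for $n_c<t\le T$,
\[
\VaR_p(Z_t(\theta_0)\mid\F_{t-1})=z_0,\qquad
\ES_p(Z_t(\theta_0)\mid\F_{t-1})\le\tilde r_t(\theta_0),\qquad
z_0\le\tilde r_t(\theta_0)-\varepsilon.
\]
These are the conditional VaR assumption, the ES null and the report margin
condition of \citet[Section~3.1]{WY26}. The residuals may be dependent, and
their conditional distribution may change over time.

\subsection{The e-process}

Put $X_s(\theta,z)=e_p^{\mathrm{ES}}(Z_s(\theta),\tilde r_s(\theta),z)$. The
capital of a feasible pair and the monitored statistic are
\[
M_t(\theta,z;\lambda)=\prod_{s=n_c+1}^t\{1-\lambda_s+\lambda_sX_s(\theta,z)\},
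\qquad
M_t(\lambda)=\inf_{\theta\in\Theta,\ z\le\bar z_t(\theta)}M_t(\theta,z;\lambda),
\]
with $M_{n_c}(\lambda)=1$. The main result is the following.

\begin{proposition}[{\citealp[Proposition~2]{WY26}}]
\label{prop:main}
Under $H_0$, the process $M_t(\lambda)$ is adapted, and
$\E[M_\tau(\lambda)]\le1$ for all stopping times $n_c\le\tau\le T$. In
particular,
\[
\Pp\Bigl(\max_{n_c<t\le T}M_t(\lambda)\ge c\Bigr)\le\frac1c,\qquad c>1.
\]
\end{proposition}

\noindent See Appendix~\ref{app:proofs} for the proof.

\begin{remark}
The proof uses the AR-GARCH formulas only through their continuity in the past
losses. It applies unchanged to any family of location and scale filters with
this property, whatever set indexes the family. For such families, the
measurability of the infimum, which \citet[Remark~4]{WY26} leave as a hypothesis
for general VaR paths, is automatic. For filters that are merely predictable and
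continuous in $\theta\in\Theta\subseteq\R^4$, one can instead restrict
\eqref{eq:witness} below to a countable dense set of pairs, in the manner of
their proof.
\end{remark}

\section{Convergence of grid approximations}
\label{sec:grid}

Following \citet[Section~5]{WY26}, describe the pairs that are feasible at the
first monitoring date by $(\theta,w)\in\Theta\times[0,1)$, where
$z=\bar z_{n_c+1}(\theta)-w/(1-w)$. Since $\bar z_t\le\bar z_{n_c+1}$, these
include the pairs feasible at any later date. The value $w=1$ stands for
$z=-\infty$. It is always feasible, and there $X_s$ is assigned its limit
$1/(1-p)$.

Let $\N_1\subseteq\N_2\subseteq\cdots$ be finite subsets of
$\Theta\times[0,1]$ whose union is dense, each containing a point with $w=1$.
Denote by $M_t(\N_k;\lambda)$ the smallest capital among the points of $\N_k$
feasible at time $t$, with $M_{n_c}(\N_k;\lambda)=1$. For $b\in(0,1]$, put
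$\Lambda=[0,b]^n$ and
\[
\Delta_k=\sup_{\lambda\in\Lambda}\ \max_{n_c\le t\le T}
\{M_t(\N_k;\lambda)-M_t(\lambda)\}.
\]

\begin{proposition}
\label{prop:grid}
On every path, $\Delta_k\downarrow0$. Under any probability law $P$, the
convergence also holds in $L^q(P)$ for $1\le q<\infty$. If one predictable
betting process is used on all grids, then for $c>1$,
\[
P\Bigl(\max_{n_c<t\le T}M_t(\N_k;\lambda)\ge c\Bigr)
\ \downarrow\
P\Bigl(\max_{n_c<t\le T}M_t(\lambda)\ge c\Bigr),
\]
and the limit is at most $1/c$ under $H_0$.
\end{proposition}

\noindent See Appendix~\ref{app:proofs} for the proof.

Proposition~7 of \citet{WY26} is the case of compact $\Theta$ and $b=1-p$. Their
proof uses compactness to bound the e-statistics uniformly, and the cap on the
bets to keep the factors away from zero. The next example shows that the first
bound can fail in our setting.

\begin{example}
Let $\Theta=\{|\phi|<1,\ \alpha,\beta,v\ge0,\ \alpha+\beta<1\}$ and $s=n_c+1$,
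and suppose that $L_s>r_s$. At $\theta=(0,0,\beta,0)$ we have
$\sigma_s^2(\theta)=1-\beta^{s+N_0}$, so
\[
X_s(\theta,\bar z_s(\theta))
=\frac1{1-p}\Bigl\{1+\frac{L_s-r_s}{\varepsilon\sigma_s(\theta)}\Bigr\}
\longrightarrow\infty\qquad\text{as }\beta\uparrow1.
\]
The log factor has slope $X_s-1$ at $\lambda_s=0$, so the candidates share no
Lipschitz constant. Proposition~\ref{prop:grid} nevertheless applies.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The validity of the time-series backtest follows from identity \eqref{eq:ru},
the tower property and one open set. The strict inequalities that define this
set also give convergence of the grids, and nonnegativity of the e-statistics
makes that convergence uniform in the bets. As in \citet{WY26}, the bound $1/c$
concerns the exact infimum and the limit of the grids. An error guarantee for a
fixed grid would require a rate of convergence, which our argument does not
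supply.

\appendix
\section{Proofs}
\label{app:proofs}

The main result comes first, since the other two proofs reuse its steps.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Adaptedness.} Fix $t>n_c$ and $c\in\R$. Lowering $z$ slightly makes a
feasible pair strictly feasible, and the capital is continuous in $z$. Hence
$M_t(\lambda)<c$ if and only if some $(\theta,z)\in\Theta\times\R$ satisfies
\begin{equation}
\label{eq:witness}
z<\bar z_t(\theta)\qquad\text{and}\qquad M_t(\theta,z;\lambda)<c.
\end{equation}
Let $Y_t$ be the finite vector of losses, reports and bets up to time $t$. For
each pair, \eqref{eq:witness} and positivity of the squared scales define an
open set of values of $Y_t$. The union $U$ of these sets is open, so
$\{M_t(\lambda)<c\}=\{Y_t\in U\}\in\F_t$.

\emph{Expectation.} Put $X_s=X_s(\theta_0,z_0)$. Applying \eqref{eq:onestep} to
the conditional distribution of $Z_s(\theta_0)$ gives
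$\E[X_s\mid\F_{s-1}]\le1$. Under $H_0$ the pair $(\theta_0,z_0)$ is feasible at
all dates, so almost surely
\begin{equation}
\label{eq:stop}
M_\tau(\lambda)\le\prod_{s=n_c+1}^T
\bigl\{1+\lambda_s\1_{\{s\le\tau\}}(X_s-1)\bigr\}.
\end{equation}
The coefficient $\lambda_s\1_{\{s\le\tau\}}$ is $\F_{s-1}$-measurable and lies in
$[0,1]$. The factor with index $s$ is therefore nonnegative and
$\F_s$-measurable, with conditional mean at most one. Conditioning on
$\F_{T-1},\dots,\F_{n_c}$ in turn removes the factors one by one, so the product
has mean at most one. The bound $1/c$ is \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Fix a path and a date $t>n_c$, and put
$d_k(\lambda)=M_t(\N_k;\lambda)-M_t(\lambda)$. This decreases in $k$. It is
nonnegative because every capital entering the grid minimum is that of a
feasible pair or a limit of such capitals. If $c>M_t(\lambda)$, the pairs
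satisfying \eqref{eq:witness} form a nonempty open subset of $\Theta\times[0,1)$
in the coordinates $(\theta,w)$. This subset meets some $\N_k$, and then
$M_t(\N_k;\lambda)<c$. Thus $d_k(\lambda)\downarrow0$ for each
$\lambda\in\Lambda$.

Now fix $\lambda\in\Lambda$ and $\kappa\in(0,1)$. Every $\lambda'\in\Lambda$
close enough to $\lambda$ satisfies $\lambda'_s\ge\kappa\lambda_s$ and
$1-\lambda'_s\ge\kappa(1-\lambda_s)$ for all $s$. Since $X_s\ge0$, each factor
at $\lambda'$ is at least $\kappa$ times the same factor at $\lambda$, whence
\begin{equation}
\label{eq:kappa}
M_t(\lambda')\ge\kappa^nM_t(\lambda).
\end{equation}
So $M_t(\cdot)$ is lower semicontinuous. As an infimum of polynomials it is also
upper semicontinuous, and $M_t(\N_k;\cdot)$ is a minimum of finitely many
polynomials. Hence $d_k$ is continuous, and Dini's argument applies: for $h>0$,
the open sets $\{d_k<h\}$ increase to the compact set $\Lambda$, so one of them
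equals $\Lambda$. There are finitely many dates, so $\Delta_k\downarrow0$.

By continuity, the supremum in $\Delta_k$ may be taken over rational $\lambda$.
The adaptedness step above did not use $H_0$, so $\Delta_k$ is measurable under
any law. The point with $w=1$ gives $\Delta_k\le(1-p)^{-n}$, and bounded
convergence yields the $L^q$ claim. Finally, for a common betting process,
$\max_tM_t(\N_k;\lambda)\downarrow\max_tM_t(\lambda)$ on every path. The events
that these maxima are at least $c$ therefore decrease to
$\{\max_tM_t(\lambda)\ge c\}$, whose probability under $H_0$ is bounded by
Proposition~\ref{prop:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
By continuity in $z<r$, the infimum in $M_t^{\mathrm{cal}}(\lambda)$ is below $c$
in exactly two situations. Either $z_\delta\le r$ and $M_t(r;\lambda)<c$, which
is an event in $\F_t$, or some real $z<r$ satisfies $z_\delta<z$ and
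$M_t(z;\lambda)<c$, which is a union of open conditions on the data. The process
is therefore adapted.

Let $z_0=\VaR_p(F)$. The event $\{z_\delta>z_0\}$ means that fewer than
$j_\delta$ calibration losses are at most $z_0$. Since $F(z_0)\ge p$, its
probability is at most $\delta$. Outside this event $z_0\in[z_\delta,r]$, so
\[
(1+\Gamma\delta)M_\tau^{\mathrm{cal}}(\lambda)
\le M_\tau(z_0;\lambda)+\Gamma\1_{\{z_\delta>z_0\}}.
\]
The first term on the right is the product in \eqref{eq:stop} with
$X_s=e_p^{\mathrm{ES}}(L_s,r,z_0)$. By \eqref{eq:onestep} and the same
conditioning, it has mean at most one. The second term has mean at most
$\Gamma\delta$, and so $\E[M_\tau^{\mathrm{cal}}(\lambda)]\le1$.
\end{proof}

\end{document}
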